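\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\bits}{\{0,1\}}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\op}[1]{\textnormal{\textbf{#1}}}
\newcommand{\Yes}{$\checkmark$}
\newcommand{\No}{$\boldsymbol\times$}
\newcommand{\Cond}{$\circ$}

\title{One Exact Hadamard Gate Can Blow Up a Restricted Boltzmann Machine:
Completing the Tractability Map for Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision diagrams, matrix product states (MPS) and restricted Boltzmann machines (RBMs) are standard classical representations of quantum states. The knowledge compilation map of Vinkhuijzen, Coopmans and Laarman compares them, but leaves the tractability of five RBM operations open. We settle all five.

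Our main result is unconditional and allows arbitrary complex weights. There are polynomial-size RBMs on $n$ qubits such that, after one Hadamard gate, every exact RBM for the result has $\Omega(2^n/n^2)$ hidden nodes, whereas $2^n$ hidden nodes suffice for any state. The same holds for addition, and for every fixed gate that is not a permutation matrix with phases. The instances come from a randomized construction; an explicit one gives $\Omega(2^{n/4})$. For rational input data, equality is coNP-complete and measurement probabilities are \#P-hard. We also show that converting a polynomial-size MPS to an exact RBM can require $2^n/\mathrm{poly}(n)$ hidden nodes. Finally, the output of the Hadamard gate still needs exponentially many bits if exponentially small infidelity is allowed, provided the exponentiated parameters are written in binary.
\end{abstract}

\section{Introduction}\label{sec:intro}

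Classical tools for simulating, optimizing and verifying quantum circuits must store vectors with $2^n$ entries in compressed form. Common choices are decision diagrams, matrix product states (MPS) and restricted Boltzmann machines (RBMs) with complex parameters~\cite{CT}. Following the method of Darwiche and Marquis~\cite{DM}, Vinkhuijzen, Coopmans and Laarman~\cite{VCL} determined which of these structures are more succinct than others, and which of twelve operations each supports in polynomial time.

However, their map is incomplete for RBM. It leaves open measurement, equality, addition, the Hadamard gate and general local gates. The Hadamard gate matters most, since it is the one gate that RBM lacks for a universal gate set. Simulators apply it by numerically fitting a new RBM~\cite{JBC}, and to our knowledge no theorem has excluded an exact update rule. In addition, the map separates RBM from the other structures by a bound of Martens et al.~\cite{MCPZ}, which concerns real weights of bounded magnitude.

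In this work, we fill in the five entries and prove nearly maximal lower bounds for RBMs with unrestricted complex parameters.

\paragraph{Succinctness.}
In Sec.~\ref{sec:succ}, we find states with polynomial-size MPS whose RBMs need $\Omega(2^n/n^5)$ hidden nodes. For every fixed $\eta>0$, we find states with polynomial-size algebraic decision diagrams (ADD) that need $2^{(1-\eta)n}$ hidden nodes. The base $2$ cannot be increased.

\paragraph{Tractability.}
In Sec.~\ref{sec:trac}, we show that one exact Hadamard gate, or one exact addition, can take an RBM from polynomially many to $\Omega(2^n/n^2)$ hidden nodes. The same happens for every fixed gate that is not monomial, while monomial gates can be applied to any relative accuracy with a constant-factor increase. We also show that the two open queries are intractable unless $\mathrm P=\mathrm{NP}$, and we strengthen the fidelity theorem of~\cite{VCL} from hardness under the exponential time hypothesis (ETH) to \#P-hardness.

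\paragraph{Approximation.}
In Sec.~\ref{sec:approx}, we allow infidelity $\varepsilon$. The lower bound then also involves the numerical range of the RBM. If the exponentiated parameters are written in binary, the result of one Hadamard gate can require $\Omega(\min\{\varepsilon^{-1/2},(2^n/n^2)^{1/3}\})$ bits.

The appendices contain the full proofs.

\section{Quantum States and Their Data Structures}\label{sec:prelim}

\subsection{States and Gates}

An $n$-qubit state is a nonzero function $\varphi\colon\bits^n\to\C$, also written $\ket\varphi=\sum_x\varphi(x)\ket x$. We do not normalize. Two states are \emph{equivalent} if they differ by a scalar. The \emph{support} of $\varphi$ is the set where it is nonzero. Measuring $\ket\varphi$ gives $x$ with probability $|\varphi(x)|^2/\ip\varphi\varphi$. The \emph{fidelity} of two states is $|\ip\varphi\psi|^2/(\ip\varphi\varphi\ip\psi\psi)$.

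An $r$-qubit gate is a unitary $2^r\times2^r$ matrix applied to $r$ of the qubits. It is \emph{monomial} if every row has exactly one nonzero entry, that is, if it is a permutation matrix with phases. The Pauli, $T$, controlled-$Z$, controlled-$X$ and swap gates are monomial. The Hadamard gate $H$ is not.

\subsection{Data Structures}

A data structure $D_1$ is \emph{at least as succinct} as $D_2$ if every instance of $D_2$ has an at most polynomially larger instance of $D_1$ for the same state.

\paragraph{RBM.}
An RBM $\M$ with $m$ hidden nodes has parameters $\alpha,W_1,\dots,W_m\in\C^n$ and $\beta\in\C^m$. Its amplitudes are
\begin{equation}\label{eq:rbm}
\ip x\M=\prod_{j=0}^m f_j(x),\qquad f_0(x)=e^{\alpha\cdot x},\qquad f_j(x)=1+e^{\beta_j+W_j\cdot x}\quad(j\ge1).
\end{equation}
We call the $f_j$ its \emph{factors}. As in~\cite{VCL}, its size is $n+m+nm$. Parameters are arbitrary unless we say otherwise.

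Statements about complexity classes need a finite encoding. An RBM is \emph{rational} if all numbers $e^{\alpha_i},e^{\beta_j},e^{W_{ji}}$ are given in the form $(a+bi)/c$ with integers $a,b,c$ in binary. Inputs to queries are promised to represent nonzero vectors.

\paragraph{MPS.}
An MPS writes the amplitude of $x$ as a matrix product $A_n^{x_n}\cdots A_1^{x_1}$. Its bond dimension is the largest dimension of these matrices. A sum of $D$ product states has bond dimension at most $D$ in every variable order.

\paragraph{Decision diagrams.}
A decision diagram is a layered acyclic graph. A node whose two edges lead to $v_0,v_1$ with labels $L_0,L_1$ represents $\ket0\otimes L_0\ket{v_0}+\ket1\otimes L_1\ket{v_1}$. An ADD has trivial labels and stores the amplitudes in its leaves. In $\mathrm{SLDD}_\times$ the labels are scalars, and in LIMDD~\cite{LIMDD} they are scalars times tensor products of Pauli matrices. An $\langle R_q\rangle$-LIMDD~\cite{QCRL} uses powers of $R_q=\mathrm{diag}(1,e^{2\pi i/q})$ in place of the Pauli matrices; for $q=2$ this is a special case of LIMDD. In an affine ADD (AADD)~\cite{SM}, a label maps a function $g$ to $ag+b$ for constants $a,b$.

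\section{Succinctness of RBM}\label{sec:succ}

Every $n$-qubit state has an RBM with at most $2^n$ hidden nodes (Lem.~\ref{lem:periodic}). The following theorem shows that states which are easy for the other data structures come close to this worst case.

\begin{theorem}\label{thm:succ}
For all sufficiently large $n$, there are $n$-qubit states as follows. Each lower bound holds for every RBM that has the same support as the state.
\begin{enumerate}[(a)]
\item A state that has an MPS of bond dimension $O(n^6\log n)$ in every variable order, and needs $\Omega(2^n/n^5)$ hidden nodes.
\item For each fixed $0<\eta<1$, a state that has an ADD of size $n^{O(1/\eta)}$, and needs $2^{(1-\eta)n}$ hidden nodes.
\item For even $n$, the two states with amplitudes $1\pm(-1)^{x\cdot y}$, where $x,y\in\bits^{n/2}$. They have ADDs of size $O(n)$, and need $2^{n/4-2}$ hidden nodes.
\end{enumerate}
\end{theorem}

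Parts (b) and (c) carry over to $\mathrm{SLDD}_\times$ and LIMDD, which are at least as succinct as ADD. Part (c) includes the state used in~\cite{VCL}, so it justifies the separation stated there for unrestricted complex parameters.

The proofs start from the fact that the product~\eqref{eq:rbm} vanishes exactly where one of its factors does. We construct states with many zeros, arranged so that a factor which vanishes at more than a few of them also vanishes somewhere in the support.

The relation between AADD and RBM, which~\cite{VCL} lists as open, follows as well.

\begin{corollary}\label{cor:aadd}
Neither of AADD and RBM is at least as succinct as the other.
\end{corollary}

\section{Tractability of RBM Operations}\label{sec:trac}

We consider the operations of~\cite{VCL}. A data structure \emph{supports} an operation if it can be performed in time polynomial in the size of the operands.
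\begin{itemize}
\item \op{Sample} draws a measurement outcome, and \op{Measure} computes the probability of a given outcome.
\item \op{Equal} decides whether two states are equivalent. \op{InnerProd} and \op{Fidelity} compute their inner product and fidelity.
\item \op{Addition} constructs a representation of $\ket\varphi+\ket\psi$.
\item A gate operation constructs a representation of $U\ket\varphi$. In \op{Local}, $U$ is any gate on a constant number of qubits.
\end{itemize}
Numerical queries refer to the normalized states and ask for $2n$ bits of precision.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|l||c|c|c|c||c|c|c|c|}
\hline
&\multicolumn{4}{c||}{Queries}&\multicolumn{4}{c|}{Manipulations}\\
& Sample & Measure & Equal & InnerProd, & Addition & Hadamard & Local & X, Y, Z, T,\\
& & & & Fidelity & & & & CZ, Swap\\
\hline
RBM in \cite{VCL} & \Yes$'$ & ? & ? & \Cond{} (ETH) & ? & ? & ? & \Yes\\
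RBM here & \Cond$'$ & \Cond & \Cond & \Cond & \No & \No & \No & \Yes\\
\hline
\end{tabular}
\caption{The RBM row of the map. \Yes: supported. \Yes$'$: listed as supported in randomized polynomial time. \No: not supported, unconditionally. \Cond: not supported unless $\mathrm P=\mathrm{NP}$; the proof in~\cite{VCL} assumes ETH. \Cond$'$: no randomized polynomial-time algorithm unless $\mathrm{RP}=\mathrm{NP}$. Queries take rational RBMs. The last column is from~\cite{JBC,VCL}.}
\label{tab}
\end{table}

\begin{theorem}\label{thm:table}
RBM has the tractability given in the last row of Table~\ref{tab}.
\end{theorem}

The other rows of the table in~\cite{VCL} have no open entries. We obtain Th.~\ref{thm:table} from the sharper statements below.

\subsection{Manipulations}

Our main result classifies the local gates.

\begin{theorem}\label{thm:gates}
Let $U$ be a fixed $r$-qubit gate.
\begin{enumerate}[(a)]
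\item Suppose $U$ is not monomial. For all sufficiently large $n$, there is an RBM $\M$ on $n+r$ qubits with $O(n^6\log n)$ hidden nodes such that every RBM with the same support as $U\ket\M$ has $\Omega(2^n/n^2)$ hidden nodes. The same bounds hold for the sum of two $n$-qubit RBMs.
\item Suppose $U$ is monomial. For every RBM $\M$ with $m$ hidden nodes and every $0<\delta<1$, there is an RBM $\M'$, given by explicit formulas, with at most $2^r(m+1)$ hidden nodes and
\begin{equation}\label{eq:rel}
\bigl|\ip x{\M'}-\langle x|U\ket\M\bigr|\le\delta\,\bigl|\langle x|U\ket\M\bigr|\qquad\text{for all }x.
\end{equation}
If $r=1$, then $\delta=0$ is possible.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:rel} with $\delta<1$ preserves the support. So for this notion of accuracy there are just two cases: a gate costs a constant factor, or it can make the RBM almost as large as the state vector. A single-qubit gate is exactly supported if and only if it is diagonal or antidiagonal. In particular, no small nonzero rotation about the $X$ axis is supported.

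\begin{proof}[Proof sketch of (a) for $U=H$]
An RBM can multiply by any function of one integer linear form modulo a small number. We multiply random sign tables, indexed by the residues of $x$ modulo small primes, to obtain a function $\chi\colon\bits^n\to\{\pm1\}$ whose values are $\Theta(n^2)$-wise independent. The state with amplitudes $\chi(x)^s$, for $s\in\bits$, has a small RBM. A Hadamard gate on $s$ produces the amplitudes $1+\chi(x)$, about half of which vanish. A hidden node has only $2^{O(n^2)}$ possible zero sets, so the independence suffices for a union bound over all of them. It shows that each hidden node accounts for only $O(n^2)$ zeros.
\end{proof}

The random tables fail with probability at most $2^{-n}$. As a statement about supports, the bound in (a) is optimal up to a constant factor. Indeed, every subset of $\bits^n$ is a union of $O(2^n/n^2)$ hyperplane sections of the cube~\cite{Cover}, and a real hyperplane $\ell(x)=0$ is the zero set of the factor $1-e^{\ell(x)}$.

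With a smaller exponent, there is an explicit example of linear size.

\begin{corollary}\label{cor:explicit}
For even $n$, the state $\sum(-1)^{s(x\cdot y)}\ket{x,y,s}$, with $x,y\in\bits^{n/2}$ and $s\in\bits$, has an RBM with $3n/2+1$ hidden nodes or fewer. After a Hadamard gate on $s$, it needs $2^{n/4-2}$ hidden nodes.
\end{corollary}

This state also has a linear-size ADD and MPS, and both structures support the Hadamard gate. In the terminology of~\cite{VCL}, RBM is therefore not at least as \emph{rapid} as ADD or MPS for this gate, even on states that all three represent compactly.

\subsection{Queries}

\begin{theorem}\label{thm:queries}
For rational RBMs, \op{Equal} is coNP-complete, and \op{Measure}, \op{InnerProd} and \op{Fidelity} are \#P-hard. Hardness holds even if the second state, or the outcome, is $\ket{0\cdots0}$. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial-time algorithm performs \op{Sample}, even within total variation distance $1/2$.
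\end{theorem}

Long and Servedio~\cite{LS} already proved that approximating probabilities and sampling are hard for real RBMs, so we do not claim the intractability of these two queries as new. We include them because one reduction covers all five queries. The positive entry for \op{Sample} in~\cite{VCL} is based on a Markov chain whose mixing time is not bounded there, and it should be corrected.

ETH can also be removed from the fidelity theorem for LIMDD. The proof applies the known encoding of Ising partition functions as overlaps with graph states~\cite{VDB}. It works for other roots of unity too, and so covers the odd orders $q\ge3$ that Quist et al.~\cite[Table~1]{QCRL} leave open.

\begin{theorem}\label{thm:limdd}
\op{Fidelity} and \op{InnerProd} are \#P-hard for LIMDD, and for $\langle R_q\rangle$-LIMDD with any fixed $q\ge2$. This holds even if one state is $(\ket0+\ket1)^{\otimes n}$ and the other has one node per level and rational scalars.
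\end{theorem}

\section{Approximate Hadamard Gates}\label{sec:approx}

A simulator may accept a state that has high fidelity with the true one but has no zeros at all. Our bound for this case involves a second resource, which measures how far the factors are from being large at the same point.

\begin{definition}[Spread]
The \emph{spread} of an RBM $\M$ with factors $f_0,\dots,f_m$ is
\[
\sigma(\M)=\ln\frac{\prod_{j=0}^m\max_x|f_j(x)|}{\max_x|\ip x\M|}\ \ge 0.
\]
\end{definition}

\begin{theorem}\label{thm:approx}
For every $n\ge4$, there is an RBM $\M$ on $n+1$ qubits, with $O(n^6\log n)$ hidden nodes and spread $O(n^6\log n)$, for which the following holds. Let $H$ act on the last qubit, and let $\M'$ be an RBM with $m$ hidden nodes whose fidelity with $H\ket\M$ is at least $1-\varepsilon$, where $\varepsilon>0$. Then, with $L=\sigma(\M')+n$,
\[
m+1\ \ge\ \min\Bigl\{\frac1{200\,\varepsilon L},\ \frac{2^n}{1600\,(n+5)^2L^2}\Bigr\}.
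\]
\end{theorem}

For $\varepsilon\le2^{-n}$ and polynomial spread, this is again $2^n/\mathrm{poly}(n)$. For rational RBMs, the spread is at most proportional to the length of the encoding, which gives the following.

\begin{corollary}\label{cor:bits}
If $\M'$ in Th.~\ref{thm:approx} is rational, its encoding has $\Omega(\min\{\varepsilon^{-1/2},(2^n/n^2)^{1/3}\})$ bits. In particular, no bound polynomial in $n$ and $\log(1/\varepsilon)$ is possible.
\end{corollary}

\section{Related work}

J\'onsson, Bauer and Carleo~\cite{JBC} give exact RBM rules for Pauli and phase gates and treat the Hadamard gate numerically. Freitas, Morigi and Dunjko~\cite{FMD} allow couplings between hidden nodes and then project back to an RBM. Gao and Duan~\cite{GD} show that some outputs of quantum circuits have no small RBM unless the polynomial hierarchy collapses. Their circuits have many non-monomial gates, so their result is compatible with a constant-factor cost per gate.

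The closest earlier size bound is that of Martens et al.~\cite{MCPZ}, for the inner product distribution and real weights of bounded magnitude. From their work and the discriminator method~\cite{HMPST}, Th.~\ref{thm:approx} takes the idea of bounding the correlation of the target with each hidden node. Recent work relates neural quantum states to Walsh spectra~\cite{Wang,Paul}; the converse for RBMs in~\cite{Paul} assumes bounded connectivity. Tomar~\cite{Tomar} derives exponential lower bounds for sums of threshold gates with arbitrary weights, assuming a theorem from a recent preprint. We do not use those bounds.

Covering the zeros of a state by hidden nodes generalizes exact hyperplane covers of the cube. A counting argument of Alon, recorded in~\cite{AGGJK}, shows that some subsets need $\Omega(2^n/n^2)$ hyperplanes. We extend this bound to complex hidden nodes and attain it with a set that is one gate away from a small RBM. Two tools for this are borrowed: limited independence suffices for a union bound over a small family of tests~\cite{TV}, and it can be obtained by combining random tables through hash functions that isolate a key~\cite{Siegel}. Rectangle arguments like the one for Th.~\ref{thm:succ}(c) are standard for exact threshold gates and hyperplane covers~\cite{HP,DY}.

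\section{Discussion}

All five open entries of the map turn out to be negative. Among the operations in Table~\ref{tab}, RBM supports just the Pauli, $T$, controlled-$Z$ and swap gates, unless $\mathrm{RP}=\mathrm{NP}$. In the worst case, a single exact Hadamard gate removes its advantage over the state vector up to a polynomial factor.

Three questions remain. First, our nearly maximal bounds use random tables, and our explicit bound has exponent only $n/4$. Second, we do not know whether every monomial gate, for example controlled-$X$, can be applied exactly with polynomial overhead. Third, Th.~\ref{thm:approx} gives no superpolynomial bound at constant or inverse-polynomial infidelity, and it does not bound the number of hidden nodes if the spread is unrestricted.

\begin{thebibliography}{99}\small
\bibitem{AGGJK} J. Aaronson, C. Groenland, A. Grzesik, T. Johnston and B. Kielak. Exact hyperplane covers for subsets of the hypercube. \emph{Discrete Math.} 344, 2021. arXiv:2010.00315.
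\bibitem{CT} G. Carleo and M. Troyer. Solving the quantum many-body problem with artificial neural networks. \emph{Science} 355, 2017.
\bibitem{CH} N. Creignou and M. Hermann. Complexity of generalized satisfiability counting problems. \emph{Inform. and Comput.} 125, 1996.
\bibitem{DM} A. Darwiche and P. Marquis. A knowledge compilation map. \emph{J. Artif. Intell. Res.} 17, 2002.
\bibitem{DY} B. E. Diamond and A. Yehudayoff. Explicit exponential lower bounds for exact hyperplane covers. \emph{Discrete Math.} 345, 2022.
\bibitem{Cover} Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes. Preprint, arXiv:2612.40891.
\bibitem{FMD} N. Freitas, G. Morigi and V. Dunjko. Neural network operations and Susuki--Trotter evolution of neural network states. arXiv:1803.02118, 2018.
\bibitem{GD} X. Gao and L.-M. Duan. Efficient representation of quantum many-body states with deep neural networks. \emph{Nat. Commun.} 8, 2017.
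\bibitem{HMPST} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy and G. Tur\'an. Threshold circuits of bounded depth. \emph{J. Comput. System Sci.} 46, 1993.
\bibitem{HP} K. A. Hansen and V. V. Podolskii. Exact threshold circuits. \emph{CCC}, 2010.
\bibitem{JS} M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{JBC} B. J\'onsson, B. Bauer and G. Carleo. Neural-network states for the classical simulation of quantum computing. arXiv:1808.05232, 2018.
\bibitem{LS} P. M. Long and R. A. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. \emph{ICML}, 2010.
\bibitem{MCPZ} J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel. On the representational efficiency of restricted Boltzmann machines. \emph{NIPS}, 2013.
\bibitem{Mat} J. Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
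\bibitem{Paul} N. Paul, K. Chen, J. K. Jiang, H. Zhao and D. Luo. Walshness: an intrinsic neural-network representability metric for quantum states. arXiv:2610.00505, 2026.
\bibitem{QCRL} A.-J. Quist, A. de Colnet, T. Reps and A. Laarman. Generalized LIMDDs: succinctness and canonicity for decision diagrams modulo a group. arXiv:2609.35271, 2026.
\bibitem{SM} S. Sanner and D. McAllester. Affine algebraic decision diagrams (AADDs) and their application to structured probabilistic inference. \emph{IJCAI}, 2005.
\bibitem{Sch} T. J. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.
\bibitem{Siegel} A. Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM J. Comput.} 33, 2004.
\bibitem{Tomar} T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
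\bibitem{TV} L. Trevisan and S. Vadhan. Extracting randomness from samplable distributions. \emph{FOCS}, 2000.
\bibitem{VDB} M. Van den Nest, W. D\"ur and H. J. Briegel. Completeness of the classical 2D Ising model and universal quantum computation. \emph{Phys. Rev. Lett.} 100, 2008.
\bibitem{LIMDD} L. Vinkhuijzen, T. Coopmans, D. Elkouss, V. Dunjko and A. Laarman. LIMDD: a decision diagram for simulation of quantum computing including stabilizer states. \emph{Quantum} 7, 2023.
\bibitem{VCL} L. Vinkhuijzen, T. Coopmans and A. Laarman. A knowledge compilation map for quantum information. arXiv:2401.01322, 2024.
\bibitem{Wang} T. Wang. Expressibility of neural quantum states: a Walsh-complexity perspective. arXiv:2604.03294, 2026.
\end{thebibliography}

\appendix

\section{Additional Preliminaries on RBM}

We write $(x)_2=\sum_i2^{i-1}x_i$ for the integer with binary digits $x$.

\subsection{Building RBMs}

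Three facts follow directly from~\eqref{eq:rbm}. The pointwise product of two RBMs is an RBM, and the numbers of hidden nodes add. Fixing some variables gives, up to a nonzero scalar, an RBM on the others with the same number of hidden nodes. Multiplying by a nonzero scalar costs at most one hidden node, with $W_j=0$.

\begin{lemma}\label{lem:periodic}
Let $w\in\Z^n$, and let $g\colon\Z_q\to\C$ be not identically zero. Up to a nonzero scalar, the function $x\mapsto g(w\cdot x\bmod q)$ has an RBM with at most $q-1$ hidden nodes. In particular, every $n$-qubit state has an RBM with at most $2^n$ hidden nodes.
\end{lemma}
\begin{proof}
Let $\omega=e^{2\pi i/q}$, and let $P\ne0$ be the polynomial of degree less than $q$ with $P(\omega^t)=g(t)$ for all $t\in\Z_q$. Factor it as
\begin{equation}\label{eq:factor}
P(z)=c\,z^a\prod_j(1-z/\rho_j),\qquad c\ne0,\quad\rho_j\ne0,
\end{equation}
and substitute $z=\omega^{w\cdot x}$. Then $z^a$ is the factor $f_0$ with $\alpha=2\pi i\,aw/q$. Each $1-z/\rho_j$ is a hidden node with $e^{\beta_j}=-1/\rho_j$ and $W_j=2\pi i\,w/q$. For the last claim, take $q=2^n$ and $w\cdot x=(x)_2$, and spend one node on the scalar.
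\end{proof}

\subsection{Zero sets and level sets}

\begin{definition}
A \emph{level set} is a set of the form
\[
\Bigl\{x\in\bits^n:\ \Bigl|c_0+c_1\prod_{i:\,x_i=1}w_i\Bigr|\le t\Bigr\},\qquad c_0,c_1,w_1,\dots,w_n\in\C,\quad t\ge0.
\]
We write $\F_n$ for the family of all level sets.
\end{definition}

The family $\F_n$ contains the whole cube. For every factor $f_j$ of an RBM, it contains all sets $\{x:|f_j(x)|\le t\}$, including the zero set of $f_j$. From now on, let
\[
k=2(n+5)^2 .
\]

\begin{lemma}\label{lem:count}
For $n\ge4$, we have $|\F_n|\le2^{k-n}$.
\end{lemma}
\begin{proof}
We use the sign-pattern theorem~\cite[Th.~6.2.1]{Mat}: if $M\ge v\ge2$, then $M$ real polynomials of degree at most $D$ in $v$ variables take at most $(50DM/v)^v$ sign patterns in $\{-,0,+\}^M$.

For each $x$, the expression $|c_0+c_1\prod_{i:x_i=1}w_i|^2-t^2$ is a real polynomial of degree at most $2n+2$. Its $2n+5$ variables are $t$ and the real and imaginary parts of $c_0,c_1,w_1,\dots,w_n$. The signs of these $2^n\ge2n+5$ polynomials determine the level set. Hence
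\[
|\F_n|\le(50\cdot2^n)^{2n+5}\le2^{(n+6)(2n+5)}\le2^{k-n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Let $Z$ be the set of zeros of a state $\varphi$. Suppose that every zero set of a hidden node that is contained in $Z$ has at most $K$ points. Then every RBM with the same support as $\varphi$ has at least $|Z|/K$ hidden nodes.
\end{lemma}
\begin{proof}
Since $f_0$ never vanishes, $Z$ is the union of the zero sets of $f_1,\dots,f_m$.
\end{proof}

\subsection{A sign function that is balanced on every level set}

Let $\mathcal P$ consist of the first $kn$ primes. Since the $d$-th prime is $O(d\log d)$, we have
\begin{equation}\label{eq:primes}
\sum_{p\in\mathcal P}p=O(n^6\log n).
\end{equation}
Given tables $T_p\colon\Z_p\to\{\pm1\}$, define
\[
\chi(x)=\prod_{p\in\mathcal P}T_p\bigl((x)_2\bmod p\bigr).
\]

\begin{lemma}\label{lem:balanced}
Let $n\ge4$, and choose all table entries independently and uniformly. With probability at least $1-2^{-n}$,
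\begin{equation}\label{eq:balanced}
\Bigl|\sum_{x\in S}\chi(x)\Bigr|\le2\sqrt{k|S|}\qquad\text{for all }S\in\F_n.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y\subseteq\bits^n$ with $1\le|Y|\le k$, and fix $x\in Y$. For $y\ne x$, the nonzero integer $(x)_2-(y)_2$ has absolute value below $2^n$, so it has fewer than $n$ prime divisors. Hence some $p\in\mathcal P$ divides none of these differences for $y\in Y\setminus\{x\}$. The entry $T_p((x)_2\bmod p)$ then occurs exactly once in $\prod_{y\in Y}\chi(y)$. So this product has expectation zero.

Fix a nonempty $S\in\F_n$ and expand $(\sum_{x\in S}\chi(x))^k$. By the previous paragraph, a $k$-tuple of points contributes $1$ to the expectation if every point occurs an even number of times, and $0$ otherwise. Every contributing tuple arises by pairing up the $k$ positions and choosing a point for each pair. Therefore
\[
\E\Bigl(\sum_{x\in S}\chi(x)\Bigr)^k\le(k-1)!!\,|S|^{k/2}\le(k|S|)^{k/2}.
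\]
As $k$ is even, Markov's inequality shows that~\eqref{eq:balanced} fails for $S$ with probability at most $2^{-k}$. A union bound using Lem.~\ref{lem:count} completes the proof.
\end{proof}

For the rest of the paper, fix tables that satisfy~\eqref{eq:balanced}.

\begin{lemma}\label{lem:mono}
The function $\chi$ takes each of its two values on $(1-o(1))2^{n-1}$ points or more. Every level set on which $\chi$ is constant has at most $4k$ points.
\end{lemma}
\begin{proof}
For the first claim, apply~\eqref{eq:balanced} to the whole cube. For the second, \eqref{eq:balanced} gives $|S|\le2\sqrt{k|S|}$.
\end{proof}

\begin{lemma}\label{lem:input}
The state $\sum_{x\in\bits^n,\,s\in\bits}\chi(x)^s\ket{x,s}$ has an RBM with $m=O(n^6\log n)$ hidden nodes and spread at most $m\ln2$.
\end{lemma}
\begin{proof}
The residue of $s+2(x)_2$ modulo $2p$ determines both $s$ and $(x)_2\bmod p$. So Lem.~\ref{lem:periodic} represents $T_p((x)_2\bmod p)^s$, up to a scalar, with fewer than $2p$ hidden nodes. Multiply these RBMs over $p\in\mathcal P$, correct the scalar, and use~\eqref{eq:primes}.

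For the spread, consider the polynomial~\eqref{eq:factor} used for one prime $p$. Its values at the $2p$-th roots of unity are $\pm1$, so by Parseval's identity its coefficient vector has Euclidean norm $1$. Landau's inequality bounds the Mahler measure by this norm, that is, $|c|\prod_j\max\{1,|\rho_j|^{-1}\}\le1$. Hence
\[
\prod_j\max_{|z|=1}|1-z/\rho_j|\le2^{m_p}/|c|,
\]
where $m_p$ is the number of the $\rho_j$. The product of these same factors has modulus $1/|c|$ at every $(x,s)$. Finally, $|f_0|=1$, and a constant factor does not affect the spread. Multiplying over $p$ gives $e^\sigma\le2^m$.
\end{proof}

\section{Proofs of Sec.~\ref{sec:succ}}

\begin{proof}[Proof of Th.~\ref{thm:succ}(a)]
Let $\Sigma(x)=\sum_{p\in\mathcal P}T_p((x)_2\bmod p)$. This function takes at most $kn+1$ values. Let $\tau$ be a most frequent one, and put $\varphi=\Sigma-\tau$. The set $Z$ of zeros of $\varphi$ has at least $2^n/(kn+1)$ points.

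We have $\chi(x)=(-1)^{(kn-\Sigma(x))/2}$, so $\chi$ is constant on $Z$. By Lem.~\ref{lem:mono}, $\varphi\ne0$ for large $n$, and every level set inside $Z$ has at most $4k$ points. Lem.~\ref{lem:cover} gives the lower bound $2^n/(4k(kn+1))=\Omega(2^n/n^5)$.

By Fourier expansion on $\Z_p$, the term $T_p((x)_2\bmod p)$ is a linear combination of the $p$ functions $e^{2\pi ia(x)_2/p}$, $a\in\Z_p$. Each of these is a product state. By~\eqref{eq:primes}, $\varphi$ is a sum of $O(n^6\log n)$ product states.
\end{proof}

\begin{proof}[Proof of Th.~\ref{thm:succ}(b)]
Let $b=\lceil2\log_2(k)/\eta\rceil$. Split $x$ into $t=\lceil n/b\rceil$ consecutive blocks $x^{(1)},\dots,x^{(t)}$ of at most $b$ bits. Choose independent uniformly random sign tables $B_1,\dots,B_t$, and put $\xi(x)=\prod_iB_i(x^{(i)})$.

If $|S|>k^t$, then some block takes more than $k$ values on $S$. Pick $k+1$ points of $S$ with distinct values in that block. The values of $\xi$ at these points are independent and uniform, so $\xi$ is constant on $S$ with probability at most $2^{-k}$. By Lem.~\ref{lem:count}, we can fix the tables so that $\xi$ is nonconstant on every level set with more than $k^t$ points. For large $n$,
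\[
k^t\le k\cdot2^{\eta n/2}\le2^{\eta n-1}.
\]
In particular, $\xi$ is nonconstant on the cube.

After changing the sign of $B_1$ if necessary, the state $1+\xi$ has at least $2^{n-1}$ zeros. Lem.~\ref{lem:cover} gives the lower bound $2^{n-1}/k^t\ge2^{(1-\eta)n}$. An ADD for $1+\xi$ only needs to remember the product over the finished blocks and the bits read in the current block. Its size is $O(n2^b)=n^{O(1/\eta)}$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{thm:succ}(c)]
This proof works for every even $n=2h\ge2$. In the order $x_1,y_1,x_2,y_2,\dots$, both states have an ADD of width at most $4$. Each has at least $2^{h-1}(2^h-1)\ge2^{2h-2}$ zeros.

A hidden node has the form $1+u(x)v(y)$ with $u,v$ nowhere zero. Its zero set $S$ is the union over $\lambda\in\C$ of the rectangles $A_\lambda\times B_\lambda$, where $A_\lambda=\{x:u(x)=\lambda\}$ and $B_\lambda=\{y:-1/v(y)=\lambda\}$. The $A_\lambda$ are pairwise disjoint, and so are the $B_\lambda$.

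The matrix $((-1)^{x\cdot y})_{x,y}$ has operator norm $2^{h/2}$. If it is constant on $S$, then evaluating it on the indicator vectors of $A_\lambda$ and $B_\lambda$ gives $|A_\lambda||B_\lambda|\le2^{h/2}\sqrt{|A_\lambda||B_\lambda|}$. Summing over $\lambda$ and using Cauchy--Schwarz, we get $|S|\le2^{3h/2}$. Lem.~\ref{lem:cover} gives the lower bound $2^{h/2-2}$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:aadd}]
AADD is at least as succinct as ADD, so by Th.~\ref{thm:succ}(c), RBM is not at least as succinct as AADD.

Conversely, suppose an AADD has at most $w$ nodes per level. The subfunctions obtained by fixing the variables above a level lie in the span of that level's nodes and the constant function. So the amplitude matrix has rank at most $w+1$ across every cut of the variable order, and the state has an MPS of bond dimension at most $w+1$. Thus MPS is at least as succinct as AADD. Since MPS is not at least as succinct as RBM~\cite[Th.~1]{VCL}, neither is AADD.
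\end{proof}

\section{Proofs of Sec.~\ref{sec:trac}}

\begin{proof}[Proof of Th.~\ref{thm:table}]
By Th.~\ref{thm:gates}(a), the outputs of \op{Addition}, \op{Hadamard} and \op{Local} can be superpolynomially larger than their inputs, so no algorithm writes them in polynomial time. The entries for queries follow from Th.~\ref{thm:queries}. The last column is proved in~\cite{JBC,VCL}.
\end{proof}

\subsection{Hard and easy manipulations for RBM}

\begin{proof}[Proof of Th.~\ref{thm:gates}(a)]
By Lem.~\ref{lem:cover} and Lem.~\ref{lem:mono}, every RBM with the same support as $1+\chi$ has at least
\begin{equation}\label{eq:main}
\frac{(1-o(1))2^{n-1}}{4k}=(1-o(1))\frac{2^n}{16n^2}
\end{equation}
hidden nodes. The constant function $1$ has an RBM with $O(1)$ hidden nodes. Setting $s=1$ in Lem.~\ref{lem:input} gives an RBM for $\chi$ with $O(n^6\log n)$ hidden nodes. This proves the claim about sums.

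Now let $U$ be non-monomial. Some row $o\in\bits^r$ has nonzero entries in two different columns $a,b\in\bits^r$. After exchanging their names if necessary, there is an index $i$ with $a_i=0$ and $b_i=1$. Define $g\colon\bits^r\to\C$ by $g(a)=1/U_{oa}$, $g(b)=1/U_{ob}$, and $g=0$ elsewhere. By Lem.~\ref{lem:periodic} and Lem.~\ref{lem:input}, there is an RBM $\M$ with $2^r+O(n^6\log n)$ hidden nodes and
\[
\ip{x,z}\M=g(z)\,\chi(x)^{z_i}.
\]
Apply $U$ to the qubits $z$. Then
\[
\langle x,o|U\ket\M=U_{oa}\,g(a)+U_{ob}\,g(b)\,\chi(x)=1+\chi(x).
\]
Take any RBM with the same support as $U\ket\M$, and fix $z=o$. The result has the same support as $1+\chi$, so~\eqref{eq:main} applies.
\end{proof}

\begin{proof}[Proof of Th.~\ref{thm:gates}(b)]
Let $z$ be the $r$ qubits on which $U$ acts, and $x$ the others. There are a permutation $\pi$ of $\bits^r$ and phases $d(z)$ with $\langle x,z|U\ket\M=d(z)\ip{x,\pi(z)}\M$. Split $\alpha=(\alpha',\alpha'')$ according to $(x,z)$. For $a\in\bits^r$ and $1\le j\le m$, put
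\[
u_{a,0}(x)=d(a)e^{\alpha''\cdot\pi(a)}-1,\qquad u_{a,j}(x)=e^{\beta_j+W_j\cdot(x,\pi(a))}.
\]
Then $\langle x,z|U\ket\M=e^{\alpha'\cdot x}\prod_{j=0}^m(1+u_{z,j}(x))$.

Let $K\ge1$ bound all $|u_{a,j}(x)|$, and let $\zeta=\delta/(2^{r+1}(m+1)K)$. Let $\Delta(z,a)$ be the Hamming distance, which is an affine function of $z$ for fixed $a$. Define
\[
\ip{x,z}{\M'}=e^{\alpha'\cdot x}\prod_{a\in\bits^r}\prod_{j=0}^m\bigl(1+\zeta^{\Delta(z,a)}u_{a,j}(x)\bigr).
\]
Each term of the double product is a hidden node or is identically $1$. The terms with $a=z$, together with $e^{\alpha'\cdot x}$, give the exact amplitude. There are fewer than $2^r(m+1)$ other terms, each within $\zeta K$ of $1$. Their product is therefore within $e^{\delta/2}-1\le\delta$ of $1$, which proves~\eqref{eq:rel}.

If $r=1$, then $U$ is a diagonal gate, possibly followed by $X$. Up to a scalar, a diagonal gate changes one entry of $\alpha$, and $X$ substitutes $1-z$ for $z$ in all exponents. One further hidden node corrects the scalar.
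\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:explicit}]
Each of the $n/2$ signs $(-1)^{sx_iy_i}$ is a function of $s+x_i+y_i$ modulo $4$. By Lem.~\ref{lem:periodic} it costs at most three hidden nodes, and one more node corrects the overall scalar. After the Hadamard gate, the amplitudes at $s=0$ are proportional to $1+(-1)^{x\cdot y}$. The proof of Th.~\ref{thm:succ}(c) gives the bound.
\end{proof}

\subsection{Hard queries for RBM}

\begin{proof}[Proof of Th.~\ref{thm:queries}]
An instance of positive 1-in-3 SAT is a list of triples of the variables $x_1,\dots,x_v$. A solution is an $x\in\bits^v$ with $x_a+x_b+x_c=1$ for every triple $(a,b,c)$. Deciding whether there is a solution is NP-complete~\cite{Sch}, and computing the number $N$ of solutions is \#P-complete~\cite{CH}. We may assume that every variable occurs in a triple.

Add a qubit $s$ and take $f_0=4^s$. For each triple, let $\ell=x_a+x_b+x_c-s\in\{-1,0,1,2,3\}$, and add the four hidden nodes
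\[
1-2^{\ell-j},\qquad j\in\{-1,1,2,3\}.
\]
Their product is $-21/64$ if $\ell=0$, and $0$ otherwise. For $s=0$, the equations $\ell=0$ force $x=0^v$. For $s=1$, they say that $x$ is a solution. So we have built, in polynomial time, a rational RBM whose state is equivalent to
\[
\ket\psi=\ket{0^v,0}+4\sum_{x\text{ a solution}}\ket{x,1}.
\]
Up to a scalar, the state $\ket{0^{v+1}}$ has the rational RBM $(1-2^{s-1})\prod_i(1-2^{x_i-1})$.

\emph{Equality.} These two states are equivalent if and only if $N=0$, so \op{Equal} is coNP-hard. For membership, two states $\varphi,\varphi'$ are inequivalent if and only if $\varphi(y)\varphi'(z)\ne\varphi(z)\varphi'(y)$ for some $y,z$. For rational RBMs, such a witness can be checked exactly in polynomial time.

\emph{Numerical queries.} The probability of the outcome $0^{v+1}$ and the fidelity with $\ket{0^{v+1}}$ both equal $1/(1+16N)$. The normalized inner product has modulus $(1+16N)^{-1/2}$. Since $N\le2^v$, any of these numbers determines $N$ when given to $O(v)$ bits. Padding with $O(v)$ qubits in state $\ket0$ makes the prescribed precision sufficient.

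\emph{Sampling.} If $N\ge1$, then measuring $\ket\psi$ gives a solution with probability at least $16/17$. A sampler within total variation distance $1/2$ gives one with probability greater than $2/5$. Solutions can be verified, so a polynomial-time sampler implies $\mathrm{RP}=\mathrm{NP}$.
\end{proof}

\subsection{Hard queries for LIMDD}

\begin{proof}[Proof of Th.~\ref{thm:limdd}]
Let $\omega=e^{2\pi i/q}$. For nonzero scalars $a_i$ and integers $Q_{ij}$, the function
\begin{equation}\label{eq:tower}
z\mapsto\prod_ia_i^{z_i}\prod_{j<i}\omega^{Q_{ij}z_iz_j}
\end{equation}
has an $\langle R_q\rangle$-LIMDD with one node per level. Both edges of the node at level $i$ lead to the node at level $i-1$, with the identity on the $0$-edge and $a_i\bigotimes_{j<i}R_q^{Q_{ij}}$ on the $1$-edge. For $q=2$ this is a LIMDD.

We reduce from counting the maximum cuts of a graph, which is \#P-complete~\cite{JS}. Let the graph have $v\ge1$ vertices and edge set $E$. Use a qubit $x_u$ for each vertex, and two qubits $h_{uw},h_{wu}$ for each edge $\{u,w\}$. Let $c=-1+2^{-t}$, and take $t=v+O_q(1)$ large enough that
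\[
\rho=|1+c\omega|^2/(1+c)^2\ge2^{v+2}.
\]
This is possible because $|1+c\omega|\ge|1-\omega|-2^{-t}$ and $\omega\ne1$. Define
\[
\psi(x,h)=\prod_{(u,w)}\bigl(c\,\omega^{x_u-x_w}\bigr)^{h_{uw}},
\]
where the product runs over both orientations of every edge. This function has the form~\eqref{eq:tower}. Summing over $h$ first gives
\[
\sum_{x,h}\psi(x,h)=\sum_x\prod_{\{u,w\}\in E}|1+c\,\omega^{x_u-x_w}|^2=(1+c)^{2|E|}\,Y,\qquad Y=\sum_x\rho^{\mathrm{cut}(x)}.
\]
So the fidelity of $\psi$ with the uniform superposition is
\[
F=\frac{(1+c)^{4|E|}\,Y^2}{2^{2v+2|E|}\,(1+c^2)^{2|E|}}.
\]

Let $\kappa$ be the maximum cut size, and let $\mu\in[2,2^v]$ be the number of $x$ that attain it. The other strings contribute at most $2^v\rho^{\kappa-1}\le\rho^\kappa/4$ to $Y$. Thus $Y/\rho^\kappa\in[\mu,\mu+\frac14]\subseteq[2,\rho/2]$. An estimate of $Y$ with relative error $2^{-v-4}$ therefore determines first $\kappa=\lfloor\log_\rho Y\rfloor$, and then $\mu$ by rounding.

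Since $Y\ge1$, we have $F\ge2^{-\mathrm{poly}(v)}$. So polynomially many bits of $F$, or of the normalized inner product $\sqrt F$, give such an estimate. Padding both states with polynomially many qubits in state $\ket0+\ket1$ makes the prescribed precision sufficient.
\end{proof}

\section{Proofs of Sec.~\ref{sec:approx}}

\begin{proof}[Proof of Th.~\ref{thm:approx}]
Let $\M$ be the RBM of Lem.~\ref{lem:input}. Then $H\ket\M$ is equivalent to the state
\[
\varphi(x,s)=\tfrac12\bigl(1+(-1)^s\chi(x)\bigr)\in\bits,\qquad\ip\varphi\varphi=2^n.
\]
Write $\sigma=\sigma(\M')$, $\Lambda=(m+1)L$ and $\gamma=2\sqrt{k/2^n}$, and note that $\Lambda\ge L\ge4$. Suppose that the claimed bound fails. Since $\gamma^2=8(n+5)^2/2^n$, this implies
\begin{equation}\label{eq:suppose}
\varepsilon\Lambda\le\tfrac1{200}\qquad\text{and}\qquad\gamma^2\Lambda L\le\tfrac1{200}.
\end{equation}
Below, $\E$ denotes the average over $x\in\bits^n$. By~\eqref{eq:balanced}, a level set $S$ of density $\mu$ satisfies $|\E[\chi\mathbf 1_S]|\le\gamma\sqrt\mu$. In particular, $|\E\chi|\le\gamma$.

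\emph{Step 1: normalization.}
Divide each factor of $\M'$ by its maximum modulus. Call the results $\hat f_0,\dots,\hat f_m$ and their product $\psi$, so that $|\hat f_j|\le1$ and $\max|\psi|=e^{-\sigma}$. Let $\lambda\psi$ be the orthogonal projection of $\varphi$ onto the line spanned by $\psi$. Then
\[
\lambda\ne0,\qquad\|\lambda\psi-\varphi\|_2^2\le\varepsilon2^n,\qquad|\lambda|e^{-\sigma}\le\|\lambda\psi\|_2\le2^{n/2}.
\]
Put $\theta=\ln(4|\lambda|/3)$. The last inequality gives $\theta+1\le\sigma+\frac n2\ln2+\ln\frac43+1\le L$.

Call $x$ \emph{good} if $|\lambda\psi(x,0)-\varphi(x,0)|\le\frac14$. At most a fraction $16\varepsilon$ of the points is not good. At a good point, $|\psi(x,0)|\ge e^{-\theta}$ if $\chi(x)=1$, and $|\psi(x,0)|\le e^{-\theta}/3\le e^{-\theta-1}$ if $\chi(x)=-1$.

\emph{Step 2: truncated logarithms.}
With the convention $-\ln0=\infty$, define
\[
G(x)=\sum_{j=0}^m\min\bigl\{L,\,-\ln|\hat f_j(x,0)|\bigr\}\in[0,\Lambda].
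\]
All summands are nonnegative, so $\min\{L,-\ln|\psi(x,0)|\}\le G(x)\le-\ln|\psi(x,0)|$. Hence every good point satisfies
\begin{equation}\label{eq:gap}
G(x)\le\theta\ \text{ if }\chi(x)=1,\qquad G(x)\ge\theta+1\ \text{ if }\chi(x)=-1.
\end{equation}
By~\eqref{eq:suppose}, $(1-\gamma)/2>16\varepsilon$, so some good point has $\chi(x)=1$. It follows that $\theta\ge0$. Thus $0\le\theta+\frac12\le L$, and $|\theta+\frac12-G|\le\Lambda$ everywhere. Now~\eqref{eq:gap} and~\eqref{eq:suppose} give
\begin{equation}\label{eq:lower}
\E\bigl[\chi\cdot(\theta+\tfrac12-G)\bigr]\ge\tfrac12(1-16\varepsilon)-16\varepsilon\Lambda\ge\tfrac12-24\varepsilon\Lambda>\tfrac13.
\end{equation}

\emph{Step 3: $G$ is nearly uncorrelated with $\chi$.}
For $0\le t\le L$, the set $S_{j,t}=\{x:|\hat f_j(x,0)|\le e^{-t}\}$ is a level set. Let $\mu_j(t)$ be its density. We have $G=\sum_j\int_0^L\mathbf 1_{S_{j,t}}\,dt$, so $A:=\E G$ equals $\sum_j\int_0^L\mu_j(t)\,dt$. By Cauchy--Schwarz,
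\begin{equation}\label{eq:corr}
|\E[\chi G]|\le\gamma\sum_{j=0}^m\int_0^L\sqrt{\mu_j(t)}\,dt\le\gamma\sqrt{\Lambda A}.
\end{equation}

It remains to bound $A$. By~\eqref{eq:gap}, $(1+\chi)G\le2L$ at good points. At the other points, $(1+\chi)G\le2\Lambda$. Therefore
\[
A=\E[(1+\chi)G]-\E[\chi G]\le2L+32\varepsilon\Lambda+\gamma\sqrt{\Lambda A}\le2L+32\varepsilon\Lambda+\tfrac12A+\tfrac12\gamma^2\Lambda.
\]
With~\eqref{eq:suppose}, this gives $A\le4L+64\varepsilon\Lambda+\gamma^2\Lambda\le5L$. Using~\eqref{eq:corr} once more, we obtain
\[
\E\bigl[\chi\cdot(\theta+\tfrac12-G)\bigr]\le\gamma L+\gamma\sqrt{5\Lambda L}\le(1+\sqrt5)\,\gamma\sqrt{\Lambda L}\le\frac{1+\sqrt5}{\sqrt{200}}<\frac14.
\]
This contradicts~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:bits}]
Let $B$ be the length of the encoding, and let $B_j\ge1$ be the number of bits spent on the parameters of $f_j$. Every value of $f_j$ has modulus at most $2^{O(B_j)}$. It is also a Gaussian integer divided by a positive integer of size at most $2^{B_j}$, so a nonzero value has modulus at least $2^{-B_j}$. Evaluating at any point of the support gives $\sigma(\M')=O(\sum_jB_j)=O(B)$.

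Since $m+1$ and $n$ are at most $B$, we have $L=O(B)$. Th.~\ref{thm:approx} then yields $B^2=\Omega(1/\varepsilon)$ or $B^3=\Omega(2^n/n^2)$. For the last claim, take $\varepsilon=2^{-n}$.
\end{proof}

\end{document}
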